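# The price of turning early in path-aware optimization with mobile robots

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Convergence analysis; Lower bounds; Mobile robots

**Abstract.** A mobile robot that seeks the maximum of an unknown Lipschitz function can steer towards a maximizer of the sawtooth upper bound, and turn away once the bound at this target is no better than the best value measured. This is the FTW method of Sântejudean et al. It has been stated to reach accuracy $\varepsilon$ in $O(\varepsilon^{-d})$ steps, where $d$ is the near-optimality dimension. This paper disproves that rate and corrects it, for a robot that takes straight steps of bounded length in a convex domain of dimension $n\ge2$ and maximizes the bound exactly. FTW is shown to need $O(\varepsilon^{-\max\{d,n/2\}})$ steps, with an extra logarithm when $d=n/2$. The exponent $n/2$ cannot be lowered, even for $d=0$. For every deterministic tie-breaking rule, a convex domain and a function with a single sharp maximum are constructed on which FTW takes $\varepsilon^{-n/2+o(1)}$ steps along a sequence of accuracies. On the same instance, a robot that never turns early takes $O(\log(1/\varepsilon))$ steps. Adding a margin to the turning test removes the slowdown.

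## 1. Introduction

Consider a mobile robot that measures an unknown function along its path and must locate the global maximum. A Lipschitz constant converts the measurements into an upper bound on the function, and the maximizer of this bound is a natural target. Reaching the target usually takes several steps, during which new samples may show that it is not worth visiting. *Committed DOO* (deterministic optimistic optimization) completes the trip regardless. The method *FTW* [1,2] turns as soon as the best value seen is at least the bound at the target.

According to [1, Section 5], FTW reaches accuracy $\varepsilon$ within $O(\varepsilon^{-m})$ steps, where the complexity measure $m$ is at most the near-optimality dimension $d$ of the objective. Turning early would then cost nothing in the exponent. The objectives of this paper are (i) to determine what it really costs, and (ii) to find a turning rule that avoids this cost.

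Both are addressed for convex domains of dimension $n\ge2$, straight-line motion, and exact maximization of the bound. For objective (i), Theorem 1 gives an instance-dependent upper bound with exponent $\max\{d,n/2\}$. Theorem 3 shows that $n/2$ is attained by functions with $d=0$ whose slope stays below the Lipschitz constant known to the robot. On these instances committed DOO converges exponentially, so early turning is the only cause of the slowdown. For objective (ii), Theorem 2 shows that a margin proportional to the remaining distance restores the guarantee of committed DOO.

The lower bound uses specially built domains, which are thin and have many vertices. It is not claimed for boxes, for the grid implementation of FTW, or for the distance-weighted variant FTWD of [1].

### Related work

Sampling the maximizer of the sawtooth bound goes back to Piyavskii [3] and Shubert [4]. The near-optimality dimension is treated in [5]. Bouttier et al. [6] bounded the number of samples of the Piyavskii–Shubert method by a sum of packing numbers of near-optimal sets. This order is optimal for certifying the maximum when the Lipschitz constant is overestimated: see Bachoc et al. [7], who lose a logarithm, and Zhao [8], who removes it.

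The upper bound of [6] relies on each selected point being evaluated, which FTW does not ensure. Theorem 2 below is a short adaptation of that argument, whereas Theorems 1 and 3 concern the targets that are never evaluated.

In a suboptimal region, FTW behaves like the central cutting-plane method of Elzinga and Moore [9]: it selects the center of a largest inscribed ball and then makes a cut near it. The counting argument of Lemma 1 borrows an idea from the polytope approximations of Dudley [10] and Bronshtein and Ivanov [11], namely to displace points along their normals before comparing volumes. Hiding the maximum in an unsampled ball, as in Section 5, is a standard device [12].

Section 2 introduces the setting and Section 3 the algorithms. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes.

## 2. Background and preliminaries

### 2.1. Deterministic optimistic optimization

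**Assumption 1** (*Domain and smoothness*). The set $X\subset\mathbb R^n$, $n\ge2$, is compact and convex, with nonempty interior and diameter $D$. The objective $f:X\to\mathbb R$ is $M$-Lipschitz in the Euclidean norm, and $M$ is known.

Write $f^*=\max_Xf$ and $\Delta(x)=f^*-f(x)$. After samples $x_1,\dots,x_k$, the upper bound, the best value and the *gap* are
$$B_k(x)=\min_{s\le k}\,[f(x_s)+M\|x-x_s\|],\qquad f_k^*=\max_{s\le k}f(x_s),\qquad \Gamma_k=\max_XB_k-f_k^*.$$
The function $B_k$ is $M$-Lipschitz, dominates $f$, and is nonincreasing in $k$.

Let $T(\varepsilon)$ be the first $k$ with $f^*-f_k^*\le\varepsilon$, and let $\overline T(\varepsilon)$ be the first $k$ with $\Gamma_k\le\varepsilon$. Since $T\le\overline T$, upper bounds will be given for $\overline T$ and lower bounds for $T$.

Let $\mathcal N(r)$ be the least number of balls of radius $r/M$ that cover $\{x\in X:\Delta(x)\le r\}$. The near-optimality dimension is at most $d$ if $\mathcal N(r)=O(r^{-d})$ as $r\to0$. Open balls are written $\mathbb B(x,r)$. The symbols $C_n,c_n$ denote positive constants that depend only on $n$.

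### 2.2. Path-aware optimization

**Assumption 2** (*Motion*). At each step the robot moves straight towards its target $x_t$, by the distance $\min\{R,\|x_t-x_k\|\}$, and samples $f$ at its new position.

In the plane, these are the dynamics simulated in [1, Section 6].

## 3. FTW and a variant with a margin

Algorithm 1 with $\kappa=0$ is FTW. For $\kappa>0$, the robot requires stronger evidence before abandoning a distant target. Committed DOO drops a target only upon reaching it. Ties are resolved by a fixed deterministic *tie-breaking rule*, which may depend on the past samples and on the set of maximizers.

**Algorithm 1.** FTW with margin $\kappa\ge0$.

```
set x_t = x_1
for k = 1, 2, ... do
    sample f(x_k), and update B_k and f*_k
    if B_k(x_t) ≤ f*_k − κ M ‖x_t − x_k‖ then
        drop x_t, and stop if Γ_k = 0
        select a new x_t among the maximizers of B_k on X
    end if
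    take one step towards x_t
end for
```

If a target $q$ is selected at step $k$, call $B_k(q)\ge f^*$ its *level* and $\Gamma_k$ its gap. For all three methods, $B_k(q)\le f_k^*$ at the step $k$ when $q$ is dropped. Hence any later target $q'$, with gap $\Gamma'$, satisfies
$$M\|q'-q\|\ge B_k(q')-B_k(q)\ge\Gamma'.\tag{1}$$
A target is kept for at most $\lceil D/R\rceil$ steps, so
$$\overline T(\varepsilon)\le1+\lceil D/R\rceil\cdot\#\{\text{targets with gap}>\varepsilon\}.\tag{2}$$

To see what turning can lose, note that a sample $y$ rules out the ball of radius $(f_k^*-f(y))/M$ around it. A robot that reaches a poor target rules out a large ball centered at the target. FTW may turn when the target is barely inside such a ball, and must then come back for the points just outside it.

## 4. Convergence rates

The following inequality, a consequence of the concavity of the square root, will be used repeatedly. For $y\ne q$ and $u=(y-q)/\|y-q\|$,
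$$\|x-y\|\le\|q-y\|-\langle u,x-q\rangle+\frac{\|x-q\|^2}{2\|q-y\|}.\tag{3}$$

The first lemma limits the number of shallow cuts that can be made in succession.

**Lemma 1.** Let $l\ge1$ and $0<\eta\le r^2$. Let $p_1,\dots,p_N\in\mathbb R^l$ form a set of diameter at most $r$. Suppose that there are vectors $\zeta_i$ with $\|\zeta_i\|\le r$ and
$$\langle\zeta_i,p_j-p_i\rangle\le-\eta+\tfrac14\|p_j-p_i\|^2\quad\text{for all }i<j.$$
Then $N\le C_l(r^2/\eta)^{(l+1)/2}$.

**Proof.** Put $\Phi_i(x)=\min_{j\ge i}\|x-p_j\|$. For $i<N$, put $\ell_i=\|\zeta_i\|+\sqrt\eta$ and
$$A_i=\{p_i+t\zeta_i+z:\ \tfrac12\le t\le1,\ \|z\|\le\tfrac12\sqrt\eta\}.$$
For $x\in A_i$, $j>i$ and $g=p_j-p_i$,
$$\|x-p_j\|^2-\|x-p_i\|^2=\|g\|^2-2t\langle\zeta_i,g\rangle-2\langle z,g\rangle\ge2t\eta-2\|z\|^2\ge\eta/2.$$
Thus, on $A_i$, one has $\Phi_i(x)=\|x-p_i\|\le\ell_i$ and
$$\Phi_{i+1}-\Phi_i\ge\sqrt{\ell_i^2+\eta/2}-\ell_i\ge\frac{\eta}{5\ell_i}.$$

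The set $A_i$ has volume at least $c_l\ell_i\eta^{(l-1)/2}$. It lies in $\mathbb B(p_1,3r)$, where $0\le\Phi_1\le\dots\le\Phi_N\le4r$. Integrating over this ball and summing over $i$ gives $(N-1)\eta^{(l+1)/2}\le C_lr^{l+1}$. □

A direct application with $l=n$ would give the exponent $(n+1)/2$. The next lemma removes one dimension by using the fact that each target maximizes the bound.

**Lemma 2.** Let $M=1$ and $0<h\le r$. A set of diameter at most $r/16$ contains at most $C_n(r/h)^{n/2}$ FTW targets $q$ that have $\Delta(q)\ge r$ and gap in $(h,5h/4]$.

**Proof.** List these targets chronologically as $q_1,\dots,q_N$, with levels $b_1,\dots,b_N$. For $i<j$ write $g=q_j-q_i$. By (1), $h\le\|g\|\le r/16$. The best value never decreases, so $b_j\ge b_i-h/4$.

Any sample $y$ available when $q_j$ is selected satisfies
$$f^*\le f(y)+\|q_j-y\|\le f^*-r+2\|q_j-y\|,\quad\text{so}\quad\|q_j-y\|\ge r/2.\tag{4}$$

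For $i<N$, let $y_i$ be a sample that attains the bound at $q_i$ when $q_i$ is dropped. Then $f(y_i)+\|q_i-y_i\|\le b_j-h$, whereas $f(y_i)+\|q_j-y_i\|\ge b_j$. By (4), $\|q_i-y_i\|\ge r/4$. If $u_i$ is the unit vector from $q_i$ towards $y_i$, then (3) gives
$$\langle u_i,g\rangle\le-h+2\|g\|^2/r.\tag{5}$$

Next, consider the samples that attain the bound at $q_i$ when $q_i$ is *selected*. Let $V_i$ consist of the unit vectors from $q_i$ towards these samples, together with the outer unit normals of $X$ at $q_i$. Each $v\in V_i$ satisfies
$$\langle v,g\rangle\le h/4+\|g\|^2/r.\tag{6}$$
For normals this follows from convexity. For samples it follows from (3), (4) and $b_j\ge b_i-h/4$.

Some $v_i\in V_i$ has $\langle v_i,u_i\rangle\le0$. Otherwise a short move from $q_i$ in the direction $-u_i$ would stay in $X$ and increase the distance to every sample attaining the bound. This would contradict the maximality of $q_i$.

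Put $e_i=(v_i-u_i)/\|v_i-u_i\|$, so that $\langle v_i,e_i\rangle=-\langle u_i,e_i\rangle\ge1/\sqrt2$. Divide the indices $i<N$ into $C_n$ classes, such that within a class all $e_i$ are within $1/5$ of one unit vector $e$. Fix a class. The numbers $\langle v_i,e\rangle$ and $-\langle u_i,e\rangle$ lie in $[1/2,1]$, and
$$\xi_i=\langle v_i,e\rangle u_i-\langle u_i,e\rangle v_i$$
is orthogonal to $e$. Write $g=g'+se$ with $g'\perp e$. Combining (5) and (6) yields
$$\langle\xi_i,g'\rangle\le-h/4+3\|g\|^2/r.$$

Using (6) if $s\ge0$ and (5) if $s<0$, one also obtains
$$|s|/2\le\|g'\|+h/4+2\|g\|^2/r\le\|g'\|+\tfrac38\|g\|.$$
Therefore $\|g\|\le12\|g'\|$, and $\langle\xi_i,g'\rangle\le-h/4+432\|g'\|^2/r$. Lemma 1 now applies to the projections of the targets of this class onto $e^\perp$, with $l=n-1$, $\zeta_i=r\xi_i/1728$ and $\eta=hr/6912$. □

**Theorem 1** (*Convergence rate of FTW*). Let Assumptions 1 and 2 hold, let $0<\varepsilon<MD$, and put $J=\lceil\log_2(MD/\varepsilon)\rceil$. For any tie-breaking rule, FTW satisfies
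$$\overline T(\varepsilon)\le1+C_n\lceil D/R\rceil\sum_{j=1}^J2^{jn/2}\,\mathcal N(2^j\varepsilon).$$
In particular, if $\mathcal N(r)=O(r^{-d})$, then $\overline T(\varepsilon)=O(\varepsilon^{-\max\{d,n/2\}})$ for $d\ne n/2$, and $\overline T(\varepsilon)=O(\varepsilon^{-n/2}\log(1/\varepsilon))$ for $d=n/2$.

**Proof.** Rescale $f$ so that $M=1$. To a target $q$ with gap $\Gamma>\varepsilon$, assign the smallest $r=2^j\varepsilon$ with $r\ge\max\{\Gamma,\Delta(q)\}$. Then $1\le j\le J$.

The targets assigned to $r$ are covered by $C_n\mathcal N(r)$ sets of diameter $r/32$. By (1), each set contains at most one of them with gap above $r/2$. The others have $\Delta(q)>r/2$ and gap in $(\varepsilon,r/2]$. Apply Lemma 2 to them, with $r/2$ in place of $r$, for each $h=(5/4)^i\varepsilon<r/2$, $i\ge0$. The resulting geometric series is at most $C_n(r/\varepsilon)^{n/2}$. Summing over the sets and over $j$, and using (2), completes the proof. □

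The factors $2^{jn/2}$ disappear for any positive margin.

**Theorem 2** (*Convergence rate with a margin*). In the setting of Theorem 1, Algorithm 1 with $0<\kappa\le1$ satisfies
$$\overline T(\varepsilon)\le1+C_n\kappa^{-n}\lceil D/R\rceil\sum_{j=1}^J\mathcal N(2^j\varepsilon).$$
Committed DOO satisfies the same bound with $\kappa=1$.

**Proof.** Let $M=1$, and suppose that $q$ is dropped at step $k$, at distance $\ell$ from the robot. For committed DOO, $\ell=0$. The turning test gives $B_k(q)\le f^*-\kappa\ell$, and the sample $x_k$ gives $B_k(q)\le f(q)+2\ell$. Every later target $q'$ has $B_k(q')\ge f^*$, so
$$\|q'-q\|\ge\max\{\kappa\ell,\ \Delta(q)-2\ell\}\ge\kappa\Delta(q)/3.$$

Assign scales $r$ as in the previous proof. Among the targets assigned to $r$, those with gap above $r/2$ are $r/2$-separated by (1), and the others are $\kappa r/6$-separated. Their number is thus at most $C_n\kappa^{-n}\mathcal N(r)$, and (2) applies. □

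**Remark 1.** Suppose that $f$ is $\lambda M$-Lipschitz with $\lambda<1$, and that $\Gamma_k\le\varepsilon$. Then every point with $\Delta\le\varepsilon$ is within $2\varepsilon/((1-\lambda)M)$ of a sample. So any method has $\overline T(\varepsilon)\ge c\,\mathcal N(\varepsilon)$, with $c$ depending on $n$ and $\lambda$; see [7,8] for sharper bounds. This accounts for the exponent $d$ in Theorem 1. The exponent $n/2$ is the subject of the next section.

## 5. Lower bound for FTW

Let $e$ be the first basis vector, and call $H(x)=\langle x,e\rangle$ the *height* of $x$. The following lemma supplies the positions at which the robot will be made to turn.

**Lemma 3.** Let $0<H_-<H_+<1$. There is $c>0$ such that, for every small $\eta>0$, there exist $\sigma\in(0,\sqrt\eta]$ and points $a_0,\dots,a_N\in\mathbb R^n$, with $N\ge c\eta^{-n/2}$ and heights $H_i=H(a_i)$, for which:

1. $\|a_i\|^2=1+\sigma^2/4$ and $\|a_i-a_{i-1}\|=\sigma$;
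2. $H_0=H_-$, $H_N\le H_+$ and $0\le H_i-H_{i-1}\le2\eta$;
3. for $i<j$, either $H_j-H_i\ge\eta$, or $H_j=H_i$ and $\|a_j-a_i\|^2\ge\eta$.

**Proof.** For $n=2$, take $\sigma=\frac32\eta(1-H_-^2)^{-1/2}$ and equally spaced points on the circle. Along a short arc of fixed length, the height increments lie in $[\eta,2\eta]$.

For $n\ge3$, take $\sigma=\sqrt\eta$. Call a sequence a *chain* if its consecutive distances equal $\sigma$ and all its distances are at least $\sigma$. An $l$-dimensional sphere whose radius is bounded below contains a chain of $\Omega(\sigma^{-l})$ points that starts at any given point.

This is trivial for $l=0$. For $l\ge1$, put the given point on the equator, and step along a meridian with chords of length $\sigma$ up to latitude $\pi/3$. This marks $\Omega(1/\sigma)$ parallels, at mutual distances at least $\sigma$. By induction, traverse a chain in each parallel, passing to the next parallel along a meridian.

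Apply this with $l=n-2$ to the sections of the sphere $\|a\|^2=1+\sigma^2/4$ at heights $H_-,H_-+\eta,\dots$, up to $H_+$. The last point in a section is at distance $O(\eta)<\sigma$ from the next section. That section is connected and has diameter bounded below, so it contains a point at distance exactly $\sigma$. Start the next chain there. The total number of points is $\Omega(\eta^{-1}\sigma^{-(n-2)})=\Omega(\eta^{-n/2})$. □

Fix $n\ge2$, $M,R>0$ and a positive integer $L$. Call an instance $(X,f,x_1)$ *sharp* if:

- $X$ is a convex body with $3LR\le D\le4LR$;
- $f$ is $\frac45M$-Lipschitz;
- $\Delta(x)\ge\frac1{10}M\|x-x^*\|$ for a maximizer $x^*$ and all $x\in X$.

Sharp instances have $\mathcal N(r)\le C_n$, and hence $d=0$. By Theorems 1 and 2, FTW takes $O(\varepsilon^{-n/2})$ steps on them and committed DOO takes $O(\log(1/\varepsilon))$ steps, uniformly over the class.

**Theorem 3** (*Lower bound for FTW*). Let Assumption 2 hold, and fix a tie-breaking rule.

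(a) There is $c>0$ such that, for every small $\varepsilon>0$, FTW has $T(\varepsilon)\ge c\,\varepsilon^{-n/2}$ on some sharp instance whose domain is a polytope.

(b) For every function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, there is a single sharp instance on which FTW has $T(\varepsilon)\ge\omega(\varepsilon)\,\varepsilon^{-n/2}$ along a sequence $\varepsilon\to0$.

The domain will be a thin rod with the peak in the middle. Two early samples rule out both ends, except for many slightly protruding vertices. The robot shuttles between the ends, and each trip eliminates only one vertex.

**Proof.** Rescale so that $M=1$ and $R=1/L$. A trajectory is designed first, in stages. It is then shown to be the FTW trajectory of a sharp instance.

*Step 1: Setup.* Put $w=R/(100n)$ and
$$Z=[-\tfrac32,\tfrac32]\times[-w,w]^{n-1},\quad K=[-0.45R,0.45R]\times[-w,w]^{n-1},\quad\Sigma=\{x:|H(x)|\le1-R/2\}.$$
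The core $K$ has diameter less than $R$.

For $(H,H',\gamma,\sigma,\varrho)$ near $(1,1,1,0,\frac35)$, let $\rho=\rho(H,H',\gamma,\sigma,\varrho)$ be the root near $\frac35$ of
$$(1+\rho)^2+\sigma^2/4-\gamma[(2+\rho)H+\rho H']+\gamma^2=\varrho^2.\tag{7}$$
At the base point, $\partial\rho/\partial H=13/6$ and $\partial\rho/\partial H'=1/2$. Fix a small open box $U$ around that point on which $\rho$ has bounded derivatives and
$$0.59<\rho<0.61,\qquad2\le\partial\rho/\partial H\le3,\qquad0\le\partial\rho/\partial H'\le1.\tag{8}$$
Equation (7) has the following meaning. For points as in Lemma 3, $m_i=(a_i+a_{i-1})/2$ is a unit vector. With $(H,H')=(H_i,H_{i-1})$, the equation says that $\|a_i+\rho m_i-\gamma e\|=\varrho$.

Before each stage, the construction consists of a *peak function* $P$ with apex $o=\tau e$ and maximum $F$, finitely many *vertices*, and finitely many *turning points* $y$ with prescribed values $\phi(y)$. Set also $\phi(\pm e)=-\frac35$. Samples in $\Sigma$ receive the value $\max\{P,-\frac35\}$. Initially there are no vertices or turning points, $o=0$, $F=0$, and
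$$P(x)=-R\,\psi(\|x\|/R),\qquad\psi(t)=\tfrac1{10}\max\{t,\ 8t-1\}.$$
The function $P$ will be changed only inside $K$.

For $s=\pm1$, put $r_s(H)=\rho(H,H,1-s\tau,0,\frac35+F)$, so that $2\le r_s'\le4$. If $a$ is a unit vector of height $H$, then $o+s(1+r_s(H))a$ is at distance $\frac35+F$ from $se$.

Fix a height $H_*<1$, which will reserve room for later stages. For unit vectors $a$ of height $H_*$, call $o+sa$ a *reserved point*, with value $F-r_s(H_*)$. Let $Q$ be the compact set of the corresponding points $o+s(1+r_s(H_*))a$. The following conditions will be maintained, for a fixed $\nu<\frac85$.

- **(I1)** $P$ is $\frac45$-Lipschitz, and $P(x)\le F-\|x-o\|/10$, with equality near $o$.
- **(I2)** $\phi$ is $\frac45$-Lipschitz. The Lipschitz inequality also holds, strictly, between each point of its domain and each reserved point.
- **(I3)** $\phi(y)+\|q-y\|>F$ for every turning point $y$ and every $q\in Q$.
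- **(I4)** Turning and reserved points lie in $\mathbb B(\pm e,w)$, and their values differ from $-\frac35$ by less than $w$. Vertices and points of $Q$ lie in $\mathbb B(\pm\frac85e,w)\cap\mathbb B(0,\nu)$. Moreover $|\tau|,F<w$, and the parameters defining $r_s(H_*)$ lie in $U$.

These hold initially if $H_*$ is close enough to $1$, and then $\nu$ close enough to $\frac85$. For (I2), note that $|r_s(H_*)-\frac35|\le4(1-H_*)=2\|a-e\|^2$.

By McShane's theorem [13], a real-valued Lipschitz function on a subset extends to the whole space with the same constant. So by (I2) and (I4), $\phi$ has a $\frac45$-Lipschitz extension $W$ equal to $-\frac35$ on $\Sigma$. After truncation, $|W+\frac35|\le w$. Since $P<-0.65$ on $\mathbb B(\pm e,w)$, the $\frac45$-Lipschitz function $\max\{P,W\}$ takes all the prescribed values and has maximum $F$ at $o$.

*Step 2: The opening moves.* Put $v=\frac12(\nu+\frac85)e$. The domain will be the closed convex hull of $Z$, $\pm v$ and all vertices. Its points of largest norm are therefore $\pm v$.

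The robot starts at $0$ and targets one of $\pm v$. Samples in $\Sigma$ cannot bring the bound there down to $0$, but the sample at $\pm e$ makes it negative, so the robot turns at $\pm e$. It then targets the opposite point, and turns at $\mp e$.

All points $jRe$ with $|j|\le L$ have now been sampled. Those with $j\ne0$ have value at most $-0.6R$. Each point of $Z\setminus K$ is within $0.56R$ of one of the latter, or within $0.56$ of $\pm e$. Hence, from now on,
$$B_k<0\quad\text{on }Z\setminus K.\tag{9}$$

*Step 3: Refining the peak.* A stage begins with FTW selecting its targets in $K$ only. A step from outside $K$ either ends in $K$ or reduces $|H|$ by at least $0.9R$. Thus all these samples lie in $\Sigma$, and after finitely many steps every target is reached in one move.

Imagine this run continuing forever, with levels $F+\beta_1\ge F+\beta_2\ge\cdots$. Each $\beta_i$ is positive. Indeed, every sample other than $o$ gives a bound above $F$ at $o$, and a sample at $o$ gives a bound above $F$ everywhere else. If a target $z$ is reached, any later target $z'$ of level $F+\beta'$ satisfies
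$$\|z'-z\|\ge\beta'+\|z-o\|/10.$$
By compactness, $\beta_i\to0$ and the targets tend to $o$.

Choose a small $\alpha>0$, and then a much smaller $h>0$ different from every $\beta_i$. Interrupt the run when the robot reaches the last target $z$ whose level exceeds $F+h$. At that moment:

- $\max_KB_k<F+h$, and $z\to o$ as $h\to0$.
- $f_k^*\ge F-4h$. Indeed, $B_k(o)<F+h$ and the slope is at most $\frac45$, so some sample lies within $5h$ of $o$.
- At most one point of $\mathbb B(o,h/2)$ has been sampled. Indeed, each target reached in this run is farther than $h$ from all samples available at its selection. The finitely many samples preceding the one-move regime do not depend on $h$, so for small $h$ they lie outside the ball or equal $o$.

*Step 4: The oscillation.* Put $\delta=\alpha/20$ and $\eta=20h/\delta$. Take $a_0,\dots,a_N$ from Lemma 3, with $H_-=H_*-2\alpha$ and $H_+=H_*-\alpha$. Rotate them about the axis $\mathbb Re$ so that $a_0$ lies in a fixed half-plane bounded by the axis. Let $a_{-1}$ be the unit vector of height $H_*-3\alpha$ in that half-plane. The new turning points are
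$$y_{-1}=z-a_{-1},\qquad y_i=\hat o+(-1)^ia_i\quad(0\le i\le N),$$
where $\hat o=\hat\tau e$ is the point of the axis near $o$ for which $\|y_0-y_{-1}\|=2$.

As $h\to0$, the vector $a_0+a_{-1}$ tends to a vector near $2e$ whose norm is below $2$ by $O(\alpha^2)$. So $\hat o$ exists, and $\hat\tau-\tau$ tends to a positive limit that is $O(\alpha^2)$. By construction, $\|y_{-1}-z\|=1$ and $\|y_i-y_{i-1}\|=2$ for all $i\ge0$.

The designed trajectory follows the polygonal line $z,y_{-1},y_0,\dots,y_N$ in steps of length $R$. Its samples other than the $y_i$ lie in $\Sigma$.

Prolong the segment that ends at $y_i$ until it meets the sphere of center $(-1)^ie$ and radius $\frac35+F+h$. The meeting point is the new vertex $q_i$. Vertices with $i\ge1$ are called *regular*. By (7), they are
$$q_i=y_i+(-1)^i\rho_im_i,\qquad\rho_i=\rho\big(H_i,H_{i-1},1-(-1)^i\hat\tau,\sigma,\tfrac35+F+h\big).$$
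Define $\rho_0$ by the same formula with both heights equal to $H_0$, and put $\rho_{-1}=r_{-1}(H_*-\frac52\alpha)$. Prescribe
$$\phi(y_i)=F-\rho_i-\eta/4\qquad(-1\le i\le N).$$

For small $\alpha$, and then small $h$, the following properties hold.

- **(P1)** $\phi(y_i)+\|q_i-y_i\|\le F-\eta/4$ for all $i$. For $i\le0$, the left side is also at most $F-\delta$.
- **(P2)** $\phi(y)+\|q_j-y\|>F+h$ for every turning point $y$ that precedes $y_j$.
- **(P3)** The new regular vertices are farther than $4\delta$ from $q_{-1}$, $q_0$, the older vertices, $Z$ and $\pm v$. All new vertices are farther than $5\delta$ from $Q$.
- **(P4)** Conditions (I2)–(I4) hold with the new points included. Their strict inequalities have margins independent of $h$.

*Step 5: Proof of (P1)–(P4).* The new turning points and their values are within $O(\alpha)$ of reserved ones, and the new vertices are within $O(\alpha)$ of $Q$. The set $Q$ is disjoint from $Z$ and $\pm v$. It also misses the older vertices, by (I3) and their own property (P1). By compactness, a small $\alpha$ thus settles (I4) and every comparison with older objects. Comparisons between opposite ends of the rod hold by (I4).

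It remains to compare new objects with each other, and with reserved ones, at the same end $s$. Write $A\approx A'$ if $\limsup_{h\to0}|A-A'|=O(\alpha^2)$, uniformly in the indices. For all $i$,
$$\|y_i-o\|\approx1,\qquad\|q_i-o\|\approx1+\|q_i-y_i\|.$$
Moreover, $\rho_i\approx r_s(H_i)$ for $i\ge0$, and
$$\|q_{-1}-y_{-1}\|\approx r_{-1}(H_*-3\alpha),\qquad\|q_0-y_0\|\approx r_1(H_*-(2+\lambda)\alpha),\quad\lambda\ge\tfrac16.$$
To obtain the last relation, put $\ell=\|q_0-y_0\|\ge\frac12$ and $\lambda=\ell/(2+2\ell)$. Then $q_0-o\approx(1+\ell)[(1-\lambda)a_0+\lambda a_{-1}]$, and the bracket has norm $\approx1$.

Since $r_s'\ge2$, these estimates give the following, up to errors $\approx0$:

- $\rho_i$ exceeds $\|q_i-y_i\|$ by at least $\alpha/3$ for $i\le0$.
- A regular vertex is farther from $o$ than the nonregular vertex at the same end, by at least $\alpha/3$.
- Points of $Q$ are farther from $o$ than the new vertices at the same end, by at least $2\alpha$.
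- $\|q_j-y_{-1}\|\ge\rho_{-1}+\alpha$ for odd $j\ge1$, and $\|q-y_i\|\ge\rho_i+2\alpha$ for all $q\in Q$ and all $i$.

This proves (P1), (P3), (I3), and the case $y=y_{-1}$ of (P2).

For the rest of (P2), let $0\le i<j$ have the same parity. Expanding the square gives the identity
$$\|q_j-y_i\|^2=\rho_j^2+\Big(1+\frac{\rho_j}2\Big)\|a_j-a_i\|^2+\frac{\rho_j}2\big(\|a_{j-1}-a_i\|^2-\sigma^2\big).$$
By (8), $\rho_j\ge\rho_i+2(H_j-H_i)$ and $\rho_j\sigma^2/2\le\eta/3$. In either case of Lemma 3(3), the right side is at least $\rho_i^2+2\eta/3\ge(\rho_i+\eta/2)^2$. Hence
$$\phi(y_i)+\|q_j-y_i\|\ge F+\eta/4>F+h.$$

Finally, consider (I2). Two vectors of equal norm in $\mathbb B(e,3w)$ are at least ten times as far apart as their heights. For $0\le i<j$ of the same parity, (8) and Lemma 3(2) give
$$0\le\rho_j-\rho_i\le4(H_j-H_i)+2\eta.$$
If $H_j-H_i\ge\eta$, this is at most $6(H_j-H_i)\le0.6\|a_j-a_i\|$. Otherwise it is at most $2\eta\le0.6\sqrt\eta\le0.6\|a_j-a_i\|$.

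Every remaining pair involves $y_{-1}$ or a reserved point. The heights of the two underlying vectors $a$ then differ by some $t\ge\alpha$. Up to errors $\approx0$, the values differ by at most $4t$ and the points are at least $10t$ apart. This proves (I2), and completes (P4).

*Step 6: Ordering the vertices and raising the peak.* Call $\|q_i-(-1)^ie\|-\frac35$ the level of $q_i$. So far it equals $F+h$. Slide each $q_i$ slightly towards $y_i$, so that the levels decrease strictly with $i$, lie in $[F+h-h^2,F+h]$, and exceed the value of $\max_KB_k$ at the interruption. Small slides preserve (P1)–(P4).

The midpoint of $y_{i-1}y_i$ is within $\sigma/2$ of $\hat o$ for $i\ge1$. For $i=0$, it tends to a point off the axis as $h\to0$. All other new samples are farther than $R/2$ from $o$. So for small $h$, the oscillation places no sample in $\mathbb B(o,h/2)$.

One of the disjoint balls $\mathbb B(o\pm he/4,h/4)$ therefore contains no sample. Let $o^+$ be its center, and put
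$$F^+=F+h/20,\qquad P^+(x)=\max\{P(x),\ F^+-h\,\psi(\|x-o^+\|/h)\}.$$
On the boundary of this ball, the second term equals $F-h/20\le P$. Outside the ball, it decreases radially with slope $\frac45$. Thus $P^+=P$ outside the ball, and no past sample changes. Condition (I1) is preserved, because
$$P(x)\le F+h/40-\|x-o^+\|/10.$$
The reserved objects move by $O(h)$, so (I2)–(I4) are preserved as well. This ends the stage.

*Step 7: The instance.* Perform one stage for part (a), and infinitely many for part (b). Index the quantities of stage $p$ by $p$. Since $\alpha_p$, and then $h_p$, can be arbitrarily small, it may be required that
$$\delta_{p+1}<\delta_p\le\tfrac15,\qquad h_p<\delta_p^2/2,\qquad h_{p+1}<h_p/2,$$
and that all vertices of later stages lie within $\delta_p$ of $Q_p$.

Let $X$ be the hull described in Step 2. Let $f=\max\{P_\infty,W\}$, where $P_\infty$ is the last peak function or the limit of the peak functions, and $W$ extends all prescribed values. Condition (I1) passes to the limit and $W<-\frac12$, so the instance is sharp. It reproduces all the designed samples, and
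$$F_p+h_p/20\le f^*\le F_p+h_p/10.\tag{10}$$
The levels of the vertices decrease strictly in the designed order, and all of them exceed $f^*$.

*Step 8: No other targets appear.* Consider a step $k$ of the designed trajectory, after the opening. Let $q$ be the first vertex whose turning point has not been sampled, and let $b$ be its level. The claim is that
$$B_k(q)=b,\qquad B_k(x)<b\quad\text{for all }x\in X\setminus K,\ x\ne q.\tag{11}$$
The sample $\pm e$ nearest to $q$ gives the bound $b$ at $q$. Turning points give more by (P2), and all other samples give more by (I4). This proves the equality.

For the inequality, the case $|H(x)|\le\frac32$ follows from (9). The two ends are treated alike, so suppose that $H(x)>\frac32$, $x\ne q$ and $B_k(x)\ge b$. Write $x=\sum_l\mu_lz_l$ as a convex combination of points of a set $E$. This set consists of the face $H=\frac32$ of $Z$, the point $v$, the vertices at this end, and their limit points.

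Put $\pi(y)=\|y-e\|^2-(\frac35+b)^2$. The sample $e$ forces $\pi(x)\ge0$, so
$$\sum_l\mu_l\big(\pi(z_l)-\|z_l-x\|^2\big)=\pi(x)\ge0.\tag{12}$$
On $E$, the function $\pi$ can vanish only at $q$, and is positive only at vertices preceding $q$. At a vertex of stage $p$, it is at most $2h_p$. Some term of (12) is nonnegative. Hence there is a vertex $q_i$ preceding $q$, say of stage $p$, with
$$\|x-q_i\|^2\le\pi(q_i)\le2h_p.$$

Omit the index $p$, and distinguish three cases.

If $q_i$ is not regular, (P1) gives $B_k(x)\le F-\delta+\sqrt{2h}<b$, a contradiction.

If $q$ belongs to stage $p$, the levels of $q_i$ and $q$ differ by at most $h^2$. Then $\|x-q_i\|\le2h$, and (P1) gives $B_k(x)\le F-\eta/4+2h<b$, again a contradiction.

In the remaining case, $q_i$ is regular and stage $p$ is complete. Put $u=(x-\hat o)/\|x-\hat o\|$ and
$$S(y)=\pi(y)-\|y-x\|^2+\delta\langle u,y-x\rangle.$$
By (12), $\sum_l\mu_lS(z_l)\ge0$. A contradiction will follow once $S<0$ is established on $E$.

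First let $y=q_j$ be a regular vertex of stage $p$, and put $t=\|q_j-x\|$. Since $y_j$ has been sampled and $B_k(x)>F$, (P1) gives $\|x-y_j\|\ge\|q_j-y_j\|+\eta/4$. By (3),
$$\langle m_j,q_j-x\rangle\le-\eta/4+t^2.$$
The vector $x-\hat o$ is within $\sigma/2+t$ of $(1+\|q_j-y_j\|)m_j$, so $\|u-m_j\|\le\sigma+2t$. Using $\sigma t\le\eta/8+2t^2$, one obtains $\langle u,q_j-x\rangle\le-\eta/8+5t^2$. Since $\delta\eta=20h$,
$$S(q_j)\le2h-\delta\eta/8+(5\delta-1)t^2<0.$$

Now let $y$ be any other point of $E$, and put $t=\|y-x\|$. By (P3) and Step 7, $\|y-q_i\|\ge4\delta$. So $t\ge2\delta$ and $S(y)\le\pi(y)-t^2/2$. If $y$ is a vertex of a stage $p'<p$, the same facts for that stage give $t\ge2\delta_{p'}$, and hence $S(y)\le2h_{p'}-2\delta_{p'}^2<0$. Otherwise $S(y)\le2h-2\delta^2<0$. This proves (11).

*Step 9: Counting the steps.* It follows by induction that FTW produces the designed trajectory. At each selection made in Step 3, $\max_KB_k>F+h\ge b$. By (11), the maximizers on $X$ are then exactly those on $K$, and the tie-breaking rule makes the same choice.

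During the oscillation, $\max_KB_k<b$, so the next vertex $q_i$ is the unique maximizer. On the way there, its bound stays equal to $b>f^*$ until the robot arrives at $y_i$. At that point (P1) gives
$$B_k(q_i)\le F-\eta/4<F-4h\le f_k^*,$$
and the robot turns.

By Lemma 3, stage $p$ lasts at least $c_ph_p^{-n/2}$ steps, where $c_p>0$ is determined before $h_p$ is chosen. No sample up to the end of the stage has value above $F_p$. Thus (10) gives
$$T(\varepsilon)\ge c_ph_p^{-n/2}\quad\text{for all }\varepsilon<h_p/20.$$
For (a), choose $h_1\in[40\varepsilon,80\varepsilon]$. There are finitely many vertices, so $X$ is a polytope. For (b), put $\varepsilon_p=h_p/40$, and choose each $h_p$ so small that $\omega(\varepsilon_p)\le40^{-n/2}c_p$. □

**Remark 2.** Every step of the oscillation has length $R$. The lower bounds therefore also hold for the distance traveled, after multiplication by $R$.

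**Remark 3.** Part (b) contradicts the rate obtained by combining [1, Theorem 5] with the inequality $m\le d$. The argument there relies on all targets eventually lying in small balls around the maximizers, within which they are reached in one step. In the instance above, infinitely many targets are farther than $3LR/2$ from the only maximizer. Under Assumptions 1 and 2, the convergence of FTW and its worst-case rate $O(\varepsilon^{-n})$ remain valid, since both follow from Theorem 1.

## 6. Conclusions

For straight-line motion in convex domains of dimension $n\ge2$, FTW converges with exponent at most $\max\{d,n/2\}$, and $n/2$ is attained already at $d=0$. Turning at the first opportunity can thus replace exponential convergence by polynomial convergence. A margin proportional to the distance from the target prevents this while still allowing early turns. It remains open whether the exponent $n/2$ is attained on a box, and whether the logarithm in Theorem 1 is needed when $d=n/2$.
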